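\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Local Averaging Reaches the Secant Limit:\\ Sharp Trade-offs Between Noise, Accuracy and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data often lie near an unknown low-dimensional manifold, and the simplest way to move a noisy point toward that manifold is to average its neighbors. For a $d$-dimensional manifold $\M\subset\R^D$ of reach $\tau$ and Gaussian noise of level $\sigma$, Shen, Wang, Lamy, Avagyan and Wright showed that two rounds of local averaging have error about $\sigma\sqrt d$ when $\sigma\sqrt D$ is small compared with $\tau$. They suggested that the true limit is $\sigma\omega\approx\tau$, where $\omega$ is the Gaussian width of the unit secants of $\M$. We prove that plain iterated averaging reaches this limit up to an absolute constant, with the smaller error $O(d\sigma^2/\tau)$. We also determine the cost. With $n$ samples, where $n$ ranges from polynomial in the covering number of $\M$ to exponential in $D$, the error is $O\bigl((d\sigma^2/\tau)\sqrt{D/\log n}\bigr)$ whenever $\sigma\omega\lesssim\tau(\log n/D)^{1/4}$. A lower bound shows that no choice of radii, minibatch size or number of rounds improves this error or this noise level by more than an absolute constant. In the regime of Shen et al., a single round recovers the clean signal to within $O(\sigma\sqrt d)$, in place of $O(\sigma(dD\log D)^{1/4})$.
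\end{abstract}

\section{Introduction}

Images, spectra and many other measurements have far fewer degrees of freedom than coordinates, and are commonly modeled as noisy samples from a low-dimensional manifold. When the manifold is unknown, one can clean a sample by replacing it with the mean of the samples in a ball around it, and then repeat. This operation underlies mean shift \cite{FH} and nonlocal means \cite{BCM}. It needs no tangent space estimate and no eigendecomposition.

How much noise can it tolerate? Shen, Wang, Lamy, Avagyan and Wright \cite{SWLAW} treated noise whose norm $\sigma\sqrt D$ is a small multiple of the reach $\tau$. Let $\kappa$ bound the curvature of $\M$. Assuming also $\kappa\sigma\sqrt{D\log D}\lesssim1$ and $D^{1/12}\gtrsim d\kappa\diam(\M)$, among other conditions, they proved that two rounds of averaging give a point $q^2$ with
\begin{equation}\label{eq:old}
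d(q^2,\M)\lesssim\sigma\sqrt{d\Bigl(1+\frac{\kappa\diam(\M)}{\log D}\Bigr)}.
\end{equation}
They left open the regime $\sigma\sqrt D\gg\tau$, in which a typical sample lies far outside the tubular neighborhood of $\M$. They proposed that the relevant size of the noise is its expected largest component along a secant of $\M$, which we denote by $\sigma\omega$, and asked whether a robust form of averaging is needed to approach $\sigma\omega\approx\tau$. They also raised the analysis of more than two rounds, and the use of cancellation to sharpen their signal estimate.

In this work we answer these questions, with matching lower bounds for the noise level and the accuracy.

\begin{tcolorbox}
\textbf{Our results (sketch).} Let $n$ be the number of samples read, with $\log n\lesssim D$, and suppose that $n$ is at least a fixed power of $e^d$, $\vol(\M)/\sigma^d$, $\tau/\sigma$ and $\log D$.
\begin{itemize}
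\item If $\sigma\omega\le c\,\tau(\log n/D)^{1/4}$, then iterated averaging achieves
\[
d(\hat q,\M)\lesssim\frac{d\sigma^2}{\tau}\sqrt{\frac D{\log n}}.
\]
\item There are manifolds on which this error cannot be improved by any choice of radii, and on which the error is $\gtrsim\tau$ once $\sigma\omega\ge C\tau(\log n/D)^{1/4}$.
\end{itemize}
\end{tcolorbox}

For a fixed manifold and a sample size polynomial in $D$, the admissible noise level thus rises from order $D^{-1/2}$ to order $D^{-1/4}$. If we count only the points that are averaged, as the theorem of \cite{SWLAW} does, then minibatches of size nearly linear in $D$ suffice for a noise level independent of $D$.

Our main tool is an exact formula for the mean of the noisy points in a ball. The bias of the accepted noise does not have to be treated as a separate error. It only keeps a fraction of the previous center, and so it disappears geometrically under iteration.

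\section{Relation to the Literature}

The closest work is \cite{SWLAW}. We adopt its model and its minibatch update, its idea of weighting each clean point by its probability of being accepted, and its proposed secant limit. Our radii are different and we inject no noise between rounds. Our proofs do not use its estimates.

Errors of order $\sigma^2$ are known when $D$ is fixed and $\sigma\to0$. Yao, Su, Li and Yau \cite{YSLY} obtain $O(\sigma^2\log(1/\sigma))$ with a spherical and a cylindrical average. Li and Yao \cite{LY} obtain $O(\sigma^2)$ with one radial mean shift step, and identify the mean curvature as the leading bias. Qiao and Yao \cite{QY} obtain $O(\sigma^2)$ for log-density ridges from about $\sigma^{-d-2}\log(1/\sigma)$ samples. These papers estimate the whole manifold, but their constants and their range of $\sigma$ depend on $D$. For ball averages we make this dependence explicit and show that it is sharp.

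More elaborate estimators allow larger noise. Fefferman, Ivanov, Lassas and Narayanan \cite{FILN19} reach second-order accuracy after projecting onto $D_{\rm PCA}$ principal components. They require $\sigma\sqrt{D_{\rm PCA}}\lesssim\tau$, where $D_{\rm PCA}$ grows polynomially with the normalized volume of $\M$. The quantity $\omega^2$ in our condition is at most logarithmic in that volume; see \eqref{eq:IST}. The same authors \cite{FILN23} allow arbitrary $\sigma$ under an exposedness assumption, and \cite{FGLMN} denoises through convex relaxations. These are not local averaging procedures, and our lower bound does not apply to them.

The scale $\sigma D^{1/4}$ is known to decide whether Gaussian noise changes the nearest neighbor of a point \cite{AAKK,VKBS}. Our work shows how this scale limits the accuracy of an iterated average, and how a larger sample reduces it. Our formula for the ball average is a hard-threshold counterpart of Tweedie's formula \cite{Efron}, which is used with Gaussian kernels in \cite{QY}. The log-concavity of noncentral chi-square probabilities is known \cite{FR,SBZ}. The antiderivative in Lemma~\ref{lem:cancel} is the shadow kernel of Cheng \cite{Cheng}.

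\section{Problem Formulation}

Let $\M\subset\R^D$ be a smooth compact submanifold without boundary, of dimension $d\ge1$ and reach $\tau$. It need not be connected. Let $\mu$ be its uniform probability measure. We observe a stream
\[
x_i=y_i+z_i,\qquad y_i\sim\mu,\quad z_i\sim\mathcal N(0,\sigma^2I_D),\qquad i=1,2,\dots,
\]
with all variables independent. Starting from $q^0=x_1$, we seek a \emph{landmark} $\hat q$ that is close to $\M$ and also to the clean point $y_1$. We measure two costs: the minibatch size, which counts the points averaged, and the number of samples read, which includes rejected points.

The global geometry enters the accuracy bounds only through the \emph{secant width}
\[
\omega=\E\sup_{y\ne y'\in\M}\Bigl\langle g,\frac{y-y'}{\|y-y'\|}\Bigr\rangle,\qquad g\sim\mathcal N(0,I_D).
\]
Thus $\sigma\omega$ is the quantity $\E[\Sigma]$ of \cite[Section 6]{SWLAW}. Unit tangent vectors are limits of unit secants, so $d/2\le\omega^2\le D$. Let $v_d$ be the volume of the unit ball of $\R^d$. Iwen, Schmidt and Tavakoli \cite[Theorems 4.4 and 4.5]{IST} show that
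\begin{equation}\label{eq:IST}
\omega^2\lesssim d+\log\frac{\vol(\M)}{v_d\tau^d}.
\end{equation}
We use \eqref{eq:IST} only for comparisons.

Throughout, $B(p,r)$ is the closed Euclidean ball, $P_y$ is the orthogonal projection onto $T_y\M$, and $P_y^\perp=I-P_y$. The letters $c,C$, with or without subscripts, denote positive absolute constants. The constants implicit in $\lesssim$ and $O(\cdot)$ in our results are also absolute.

\section{Main Result: Accuracy and Noise Tolerance of Iterated Local Averaging}

Algorithm~\ref{alg} repeats the minibatch average of \cite{SWLAW}. A single parameter $\eps$ sets the radii. It measures how far they lie below the typical distance from the center to a neighboring sample.

\begin{algorithm}[h]
\caption{$\mathtt{IteratedLandmarking}$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} samples $x_1,x_2,\dots$, minibatch size $N$, radii $R_1,\dots,R_K$.
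\State $q^0\gets x_1$.
\For{$k=1,\dots,K$}
\State Read new samples until $N$ of them have fallen in $B(q^{k-1},R_k)$.
\State $q^k\gets$ the mean of these $N$ samples.
\EndFor
\State \textbf{Output:} $\hat q=q^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Landmarking Accuracy up to the Secant Limit]\label{thm:main}
There are absolute constants $c,C$ with the following property. Let $0<\delta\le1/2$ and $K\ge1$, and put $s=d+\log(1/\delta)$ and $\ell=\log(2K/\delta)$. Suppose that
\begin{equation}\label{eq:hyp}
\frac1c\sqrt{\frac sD}\le\eps\le c,\qquad
\sigma^2(\omega^2+s)\le c\,\eps\tau^2,\qquad
N\ge\frac{\eps D\ell}{c\,s}.
\end{equation}
Run Algorithm~\ref{alg} with
\[
R_1^2=(2-\eps)\sigma^2D,\qquad R_k^2=(1-\eps)\sigma^2D\quad(k\ge2),
\]
and set
\[
\mathcal E=\frac{s\sigma^2}{\eps\tau}+\sigma\sqrt{\frac{D\ell}N}.
\]
With probability at least $1-\delta$, the following hold for all $1\le k\le K$.

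\smallskip\noindent\textbf{(i) Distance to the manifold.}
\[
d(q^k,\M)\le C\mathcal E+2(30\eps)^k\sigma\sqrt D.
\]
\textbf{(ii) Distance to the clean signal.}
\[
\|q^k-y_1\|\le C\sigma\sqrt s+Ck\,\mathcal E+2(30\eps)^k\sigma\sqrt D.
\]
\textbf{(iii) Samples read.} Round $k$ reads at most $3N e^{34\eps^2D}\vol(\M)\,(\eps/\sigma^2)^{d/2}$ samples.
\end{theorem}

We discuss the two extreme choices of $\eps$, taking $\delta=e^{-d}$ and $D\ge Cd$.

\paragraph{The secant limit.} Take $\eps=c$. The noise condition becomes $\sigma\omega\le c'\tau$. After $K=O(\log(D\tau/\sigma))$ rounds with $N\ge CD\ell\,\tau^2/(d\sigma)^2$, we obtain
\[
d(\hat q,\M)\lesssim d\sigma^2/\tau .
\]
Neither the noise condition nor the error involves $D$, and ordinary means suffice. Each round rejects a number of samples that is exponential in $D$. Theorem~\ref{thm:lower} shows that this cannot be avoided in general.

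\paragraph{Two rounds with few samples.} Take $\eps=c^{-1}\sqrt{s/D}$ and $K=2$. Each round now reads at most $C^dN\vol(\M)/\sigma^d$ samples. If $\sigma\omega(D/d)^{1/4}\le c'\tau$ and $N\ge C\sqrt{dD}$, then
\begin{align}
d(q^2,\M)&\lesssim\sigma\sqrt d\,\Bigl(\frac{\sigma\sqrt D}\tau+\sqrt{\frac dD}+\sqrt{\frac DN}\Bigr),\label{eq:two}\\
\|q^1-y_1\|&\lesssim\sigma\sqrt d\,\Bigl(1+\frac{\sigma\sqrt D}\tau+\sqrt{\frac DN}\Bigr).\label{eq:one}
\end{align}
The hypotheses of \cite{SWLAW} imply these conditions.\footnote{Bishop's volume comparison gives $\vol(\M)\le v_d(C/\kappa)^de^{Cd\kappa\diam(\M)}$, and their hypotheses give $\kappa\tau\ge\kappa\sigma\ge D^{-20}$. By \eqref{eq:IST}, $\omega^2\lesssim d\kappa\diam(\M)+d\log D\lesssim D^{1/12}\log D$. Hence $\sigma\omega(D/d)^{1/4}\ll\sigma\sqrt D\lesssim\tau$. Their minibatch sizes satisfy $N\gtrsim D/(1+\kappa\diam(\M)/\log D)\gtrsim D^{11/12}$.} With their minibatch size, \eqref{eq:two} recovers \eqref{eq:old} without the extra assumption $\kappa\sigma\sqrt{D\log D}\lesssim1$. With larger minibatches it removes the diameter, and it is much smaller than $\sigma\sqrt d$ when $\sigma\sqrt D\ll\tau$. For $N\ge D$, the right side of \eqref{eq:one} is $O(\sigma\sqrt d)$ throughout their regime. Their signal estimate has order at least $\sigma(dD\log D)^{1/4}$, and $\sigma\sqrt d$ is the scale of the denoising error when $\M$ is known.

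\medskip
The radii above require an accurate value of $\sigma$. This can be avoided. A \emph{nearest-neighbor round} reads $n>N$ new samples and averages the $N$ that are closest to the current center.

\begin{corollary}[Nearest-Neighbor Averaging]\label{cor:nn}
Run $K$ nearest-neighbor rounds from $q^0=x_1$. Suppose that $n/N\ge(\vol(\M)/\sigma^d)^2$ and that \eqref{eq:hyp} holds with $\eps=\frac1{10}\sqrt{\log(n/N)/D}$. Then (i) and (ii) hold with probability at least $1-\delta$. If also $K\ge\log_2(\tau\sqrt D/\sigma)$ and $(\tau/\sigma)^2\ell\log n\le N\le\sqrt n$, then on this event
\[
d(\hat q,\M)\le C\,\frac{s\sigma^2}\tau\sqrt{\frac D{\log n}}.
\]
\end{corollary}

Our last result shows that both the error and the noise condition are sharp. It covers every order of magnitude of $\omega^2$ between $d$ and $cD$.

\begin{theorem}[Limits of Local Averaging]\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $\sigma,\tau>0$, and let $d\ge1$, $m\ge0$ and $n\ge200$ be integers with $L:=m+d+\log n\le cD$. There is a $d$-dimensional manifold $\M\subset\R^D$ with reach $\tau$ and $c(m+d)\le\omega^2\le m+d+1$ for which the following holds. It is a round sphere if $m=0$, and a finite union of round spheres otherwise.

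Run Algorithm~\ref{alg} with any $N$ and any number of rounds. Each radius may depend arbitrarily on the earlier rounds. Any round may also be replaced by a nearest-neighbor round, whose size may depend on the earlier rounds. With probability at least $0.9$, every landmark $q^k$ computed from the first $n$ samples satisfies
\[
d(q^k,\M)\ge
\begin{cases}
c\,\dfrac{d\sigma^2}\tau\sqrt{\dfrac DL}&\text{if }\sigma^2(m+d)\sqrt{D/L}\le C\tau^2,\\[2ex]
c\,\tau&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\section{Framework of Analysis and Proof Ideas}

All statements are invariant under scaling. From now on, including the appendices, the proofs use $\sigma=1$.

\subsection{Decomposition of a Local Average into Damping and Signal Average}

Fix a center $q$ and a radius $R$. Let $F_m(\lambda)$ be the probability that a noncentral chi-square variable with $m$ degrees of freedom and noncentrality $\lambda$ is at most $R^2$. A sample with clean point $y$ is accepted with probability $F_D(\|y-q\|^2)$. Define the decay rate $\eta_m$, the acceptance probability $\Upsilon$, and probability measures $\nu_m$ on $\M$ by
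\begin{equation}\label{eq:defs}
\eta_m=-\frac{2F_m'}{F_m},\qquad
\Upsilon=\int F_D(\|y-q\|^2)\,d\mu(y),\qquad
d\nu_m(y)\propto F_m(\|y-q\|^2)\,d\mu(y).
\end{equation}
The clean point of an accepted sample has law $\nu_D$. Lemma~\ref{lem:mean} gives the exact formula
\begin{equation}\label{eq:mean}
\E\bigl[x\bigm|\|x-q\|\le R\bigr]=\alpha q+(1-\alpha)\bar y,\qquad
\bar y=\E_{\nu_{D+2}}[y],\quad
\alpha=\E_{\nu_D}\bigl[\eta_D(\|y-q\|^2)\bigr].
\end{equation}
Here $\bar y$ is an average of points of $\M$. The noise contained in $q$ is multiplied by $\alpha$ in each round.

\subsection{Decay Rate of the Grouping Probability}

Our radii lie in the lower tail of the distribution of $\|x-q\|$, where $\eta_D$ has order $\eps$ (Lemma~\ref{lem:kernel}). Hence $\alpha=O(\eps)$, and the ball acts on clean points like a Gaussian kernel of variance $1/\eps$. This remains true when $q$ is very close to $\M$, so we can iterate without injecting noise.

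By Sudakov's inequality, the mass of $\M$ within distance $u\ge\tau$ of a point grows no faster than $\exp(C\omega^2u^2/\tau^2)$. The kernel decays like $\exp(-c\eps u^2)$, and it dominates when $\omega^2\lesssim\eps\tau^2$. The accepted clean points then have mean squared spread $O(s/\eps)$, and their mean lies within $O(s/(\eps\tau))$ of $\M$. An integration by parts on $\M$ bounds the tangential drift on the same scale. The initial point may lie far outside the reach, so we never project it. We carry the remaining multiple of $z_1$ as a separate term.

For the lower bound, a ball that captures one of $n$ samples must have probability at least $n^{-O(1)}$. This forces $\eta_D\lesssim\sqrt{\log n/D}$, whatever the radius. The accepted clean points are then spread out, and their mean falls strictly inside a sphere containing $\M$.

\section{Discussion, Limitation, and Future Work}

We have determined the worst-case noise tolerance and accuracy of iterated ball averaging up to absolute constants, over the range of sample sizes in Corollary~\ref{cor:nn}. The secant limit proposed in \cite{SWLAW} is attainable. With $n$ samples the attainable noise level is smaller by the factor $(\log n/D)^{1/4}$.

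Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg} and its nearest-neighbor variant, with a common minibatch size in all rounds. It is not a minimax bound. In particular, it does not cover methods that first reduce the dimension or that combine several scales. Its examples with $m\ge1$ are disconnected. As in \cite{SWLAW}, our upper bounds assume uniform sampling and isotropic Gaussian noise, and they produce landmarks rather than a smooth manifold. It would be interesting to treat anisotropic noise, and to analyze iterations that reuse one data set in every round.

\appendix

\section{Analyzing Landmarking}

We first prove the upper bounds. The lemmas that they use are proved in Appendices~\ref{app:noise}, \ref{app:signal} and~\ref{app:support}. The geometric facts (G1)--(G5) are listed in Appendix~\ref{app:support}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants $C_0,C_1,C_2$ below do not depend on the constant $c$ in \eqref{eq:hyp}. We choose $c$ last, small enough for each of the inequalities that follow. Put
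\[
h^2=s/\eps,\qquad\bar\xi=4\sqrt{D\ell/N}.
\]
By \eqref{eq:hyp},
\begin{equation}\label{eq:small}
s\le h^2\le c\min\{\tau^2,\eps D\},\qquad\sqrt{sD}\le c\,\eps D,\qquad\bar\xi\le h,\qquad N\ge\ell/c.
\end{equation}

\noindent\emph{(a) Initialization.} Write $g=z_1$. With probability at least $1-e^{-s}\ge1-\delta/2$, the conclusions of Lemma~\ref{lem:init} hold with its constant $C_0$. We fix such $y_1$ and $g$. In particular $\|g\|^2\le2D$.

Set $b=(4C_0+1)h^2$. Choose $C_1$ so that the bound of Lemma~\ref{lem:local}, with this $b$ and with $\beta=\eps/8$, is at most $C_1h^2$. Set
\[
C_2=\sqrt{C_1}+7,\qquad\bar e=2(C_1h^2/\tau+\bar\xi).
\]
Then $\bar e\le C\mathcal E$, and $\bar e\le3h\le\tau/8$ by \eqref{eq:small}. We prove by induction that $q^k=p_k+e_k+a_kg$, where $p_k\in\M$, $e_k\perp T_{p_k}\M$, and
\begin{equation}\label{eq:ind}
0\le a_k\le(30\eps)^k,\qquad\|e_k\|\le\bar e,\qquad\|p_k-y_1\|\le kC_2h.
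\end{equation}
For $k=0$ take $p_0=y_1$, $e_0=0$ and $a_0=1$.

Now condition on the first $k$ rounds, assume \eqref{eq:ind}, and drop the index $k$ from $q,p,e,a$. Let $R=R_{k+1}$ and $\lambda(y)=\|y-q\|^2$. For $k\ge1$ we have $k^2(30\eps)^k\le30\eps\le C_2^{-2}$. So for every $k\ge0$,
\begin{equation}\label{eq:drift}
a\|p-y_1\|^2\le h^2.
\end{equation}

\noindent\emph{(b) Growth of the squared distance.} For $y\in\M$,
\[
\lambda(y)-\lambda(p)=\|y-p\|^2-2\langle e,y-p\rangle-2a\langle g,y-p\rangle.
\]
By (G1), $2|\langle e,y-p\rangle|\le\frac18\|y-p\|^2$. Applying \eqref{eq:init2} to $y$ and to $p$, and then using \eqref{eq:drift}, we get
\[
2a|\langle g,y-p\rangle|\le4C_0s+\frac a{16}\bigl(\|y-y_1\|^2+\|p-y_1\|^2\bigr)\le b+\frac18\|y-p\|^2.
\]
Therefore
\begin{equation}\label{eq:growth}
\tfrac12\|y-p\|^2-b\le\lambda(y)-\lambda(p)\le2\|y-p\|^2+b\qquad(y\in\M).
\end{equation}

\noindent\emph{(c) Localization and damping.} Consider the quantity $|D+\lambda(p)-R^2-\eps D|$. For $k=0$ it equals $\bigl|\|g\|^2-D\bigr|\le C_0\sqrt{sD}$. For $k\ge1$ it equals $\|e+ag\|^2\le18h^2+3600\eps^2D$. By \eqref{eq:small} it is at most $\eps D/8$ in both cases, and also $b\le\eps D/8$. So \eqref{eq:growth} gives
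\begin{equation}\label{eq:gap}
\tfrac34\eps D\le D+\lambda(y)-R^2\le\tfrac54\eps D+2\|y-p\|^2\qquad(y\in\M).
\end{equation}
For every $t\ge\min_\M\lambda$ we thus have $D-2+t\ge R^2+\eps D/2$. Since $R^2+\eps D/2\le2D$, Lemma~\ref{lem:kernel}(a) yields
\begin{equation}\label{eq:rate}
\eta_{D+2}(t)\ge\eta_D(t)\ge\frac12\Bigl(1-\frac{R^2}{D-2+t}\Bigr)\ge\frac\eps8.
\end{equation}
Lemma~\ref{lem:local} now applies to both $F_D$ and $F_{D+2}$, and gives
\begin{equation}\label{eq:spread}
\E_{\nu_D}\|y-p\|^2\le C_1h^2,\qquad\E_{\nu_{D+2}}\|y-p\|^2\le C_1h^2.
\end{equation}
By \eqref{eq:gap}, Lemma~\ref{lem:kernel}(c) applies at $\lambda(y)$ with $\gamma=\frac54\eps+2\|y-p\|^2/D$. Hence the coefficient in \eqref{eq:mean} satisfies
\begin{equation}\label{eq:alpha}
0\le\alpha\le7\bigl(\tfrac54\eps+2C_1h^2/D\bigr)\le30\eps\le\tfrac12.
\end{equation}

\noindent\emph{(d) The next landmark.} The accepted samples are independent and identically distributed in a ball of radius at most $\sqrt{2D}$. Let $\xi$ be their mean minus its expectation. Then $\E\|\xi\|\le\sqrt{2D/N}$, and the bounded differences inequality gives
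\[
\PP\bigl(\|\xi\|>\E\|\xi\|+t\bigr)\le e^{-Nt^2/(4D)}.
\]
So $\|\xi\|\le\bar\xi$ except with probability $\delta/(4K)$. Assume this bound. By \eqref{eq:mean},
\[
q^{k+1}=\tilde q+\alpha a\,g,\qquad\tilde q=p+\alpha e+(1-\alpha)(\bar y-p)+\xi.
\]
By \eqref{eq:spread} and (G1), $\|\bar y-p\|^2\le C_1h^2$ and $\|P_p^\perp(\bar y-p)\|\le C_1h^2/(2\tau)$. Apply (G2) with $v=(1-\alpha)P_p(\bar y-p)$ to obtain
\[
d(\tilde q,\M)\le\|\tilde q-\exp_pv\|\le\alpha\bar e+C_1h^2/\tau+\bar\xi\le\bar e.
\]
Let $p_{k+1}$ be the point of $\M$ nearest to $\tilde q$, and set $e_{k+1}=\tilde q-p_{k+1}$ and $a_{k+1}=\alpha a$. Then $e_{k+1}\perp T_{p_{k+1}}\M$, and
\begin{equation}\label{eq:step}
\|p_{k+1}-p\|\le2\bar e+\bar\xi+\|\bar y-p\|\le C_2h.
\end{equation}
This closes the induction. Claim (i) follows from $d(q^k,\M)\le\|e_k\|+a_k\|g\|$.

\smallskip\noindent\emph{(e) Tangential cancellation.} With all expectations under $\nu_{D+2}$,
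\[
\bar y-p=\E\bigl[P_y(y-q)\bigr]+\E\bigl[P_y^\perp(y-p)\bigr]+\E\bigl[(P_y-P_p)e\bigr]+a\,\E[P_yg].
\]
The first term has norm at most $8h^2/\tau$, by Lemma~\ref{lem:cancel} and \eqref{eq:rate}. By \eqref{eq:spread}, (G1) and (G3), the second and third have norms at most $C_1h^2/(2\tau)$ and $3\sqrt{C_1}h^2/\tau$. By \eqref{eq:init3}, \eqref{eq:drift} and \eqref{eq:spread}, the last has norm at most $C_0a\sqrt s+2(C_1+1)h^2/\tau$. The first inequality in \eqref{eq:step} therefore gives
\[
\|p_{k+1}-p_k\|\le C_0a_k\sqrt s+C\mathcal E.
\]
Summing over the rounds and using $\sum_ka_k\le2$ proves (ii).

\smallskip\noindent\emph{(f) Samples read.} Let $r=\sqrt{d/\eps}\le h\le\tau/4$. For $y\in\M\cap B(p,r)$, \eqref{eq:gap} gives $D+\lambda(y)-R^2\le\frac32\eps D$, and so $D+\lambda(y)\le3D$. Lemma~\ref{lem:kernel}(c) with $\gamma=\frac32\eps$ shows that $F_D(\lambda(y))\ge e^{-34\eps^2D}$. The ball of radius $\sqrt d$ in $\R^d$ contains $[-1,1]^d$, so $v_dd^{d/2}\ge2^d$. By (G5),
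\begin{equation}\label{eq:accept}
\Upsilon\ge e^{-34\eps^2D}\mu(B(p,r))\ge e^{-34\eps^2D}\,\eps^{-d/2}/\vol(\M).
\end{equation}
By Chernoff's bound, the round reads more than $3N/\Upsilon$ samples with probability at most $e^{-N/4}\le\delta/(4K)$. This proves (iii). The failure probabilities in (a), (d) and (f), summed over all rounds, total at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
We run the same induction. Put $L=\log(n/N)=100\eps^2D$, which is at least $12$ by \eqref{eq:hyp}. Let $R$ be the radius that Theorem~\ref{thm:main} prescribes for the current round. Let $R'$ be the distance from $q$ to its $(N+1)$st nearest new sample. Given $R'$, the $N$ nearest samples, in random order, are independent draws from the data distribution conditioned on $B(q,R')$.

By \eqref{eq:accept} and $\vol(\M)\le e^{L/2}$, the ball $B(q,R)$ has probability at least $e^{-0.84L}\ge4N/n$. Apply Chernoff's bound to this ball and to the concentric ball of probability $N/(4n)$. Except with probability $2e^{-N/2}\le\delta/(4K)$, we find that $R'\le R$ and that $B(q,R')$ has probability at least $N/(4n)$.

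Condition on such an $R'$. Decreasing the radius preserves \eqref{eq:rate}, and hence \eqref{eq:spread}. In place of \eqref{eq:alpha}, Lemma~\ref{lem:kernel}(b) gives
\[
\alpha\le\sqrt{8(L+\log4)/D}\le3\sqrt{L/D}=30\eps.
\]
Steps (d) and (e) are unchanged, which proves (i) and (ii). Under the additional hypotheses, $L\ge\frac12\log n$, $\sqrt{D\ell/N}\le\tau^{-1}\sqrt{D/\log n}$ and $(30\eps)^K\sqrt D\le1/\tau$. The last claim follows from (i).
\end{proof}

\section{The Conditional Mean of the Noise}\label{app:noise}

Fix $R>0$ and let $G_m=\PP(\chi_m^2\le R^2)$. We use the Poisson mixture representation
\[
F_m(\lambda)=\sum_{j\ge0}w_jG_{m+2j},\qquad w_j=e^{-\lambda/2}\frac{(\lambda/2)^j}{j!}.
\]
Differentiating in $\lambda$ gives $2F_m'=F_{m+2}-F_m$. Hence
\begin{equation}\label{eq:eta}
\eta_m=1-F_{m+2}/F_m\in(0,1).
\end{equation}
Let $X$ be noncentral chi-square with parameters $m$ and $\lambda$. The identities $\E[\chi_m^2;\chi_m^2\le R^2]=mG_{m+2}$ and $2jw_j=\lambda w_{j-1}$ give
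\begin{equation}\label{eq:trunc}
\E[X;\,X\le R^2]=mF_{m+2}(\lambda)+\lambda F_{m+4}(\lambda).
\end{equation}

\begin{lemma}[Exact Mean of a Ball]\label{lem:mean}
For fixed $y,q\in\R^D$ and $z\sim\mathcal N(0,I_D)$,
\[
\E\bigl[z\bigm|\|y+z-q\|\le R\bigr]=\eta_D(\|y-q\|^2)\,(q-y).
\]
Moreover, \eqref{eq:mean} holds.
\end{lemma}

\begin{proof}
Let $v=y-q$ and let $\phi$ be the standard Gaussian density. Differentiating $F_D(\|v\|^2)=\int_{B(0,R)}\phi(u-v)\,du$ in $v$ gives $\E[z;\|v+z\|\le R]=2F_D'(\|v\|^2)v$. This is the first claim. It also gives $\E[v+z;\|v+z\|\le R]=F_{D+2}(\|v\|^2)v$. Integrate over $y\sim\mu$ and divide by $\Upsilon$. By \eqref{eq:eta}, $\Upsilon^{-1}\int F_{D+2}(\|y-q\|^2)\,d\mu=1-\alpha$. So the conditional mean of $x-q$ is $(1-\alpha)(\bar y-q)$.
\end{proof}

\begin{lemma}[Two-Sided Bounds on the Decay Rate]\label{lem:kernel}
Let $D\ge3$ and $\lambda\ge0$.
\begin{enumerate}
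\item[(a)] $\eta_{D+2}(\lambda)\ge\eta_D(\lambda)\ge\frac12\bigl(1-\frac{R^2}{D-2+\lambda}\bigr)$.
\item[(b)] $\eta_D(\lambda)^2\le\frac8{D+\lambda}\log\frac1{F_D(\lambda)}$. Consequently $\alpha^2\le\frac8D\log\frac1\Upsilon$.
\item[(c)] If $\gamma\ge3/\sqrt D$ and $R^2\ge(1-\gamma)(D+\lambda)$, then $\eta_D(\lambda)\le7\gamma$. If also $\gamma\le\frac14$, then $F_D(\lambda)\ge e^{-5\gamma^2(D+\lambda)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We recall why $k\mapsto F_{m+2k}(\lambda)$ is log-concave. The series for the incomplete gamma function gives $G_{m+2k}=\sum_{i\ge k}\pi_i$, where
\[
\pi_i=e^{-R^2/2}\frac{(R^2/2)^{m/2+i}}{\Gamma(m/2+i+1)}\qquad(i\ge0).
\]
Thus $F_{m+2k}=\sum_{i,j\ge0}w_j\pi_{k+i+j}$. This is the convolution of $(\pi_i)$, the reflection of $(w_j)$, and the indicator of the nonpositive integers. Each of the three is log-concave with no internal zeros. Convolution preserves this property for finite sequences \cite{Hoggar}, and truncation gives the present case. By \eqref{eq:eta}, $\eta_{m+2}\ge\eta_m$ for all $m\ge1$.

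With $m=D-2$, \eqref{eq:trunc} gives $R^2F_{D-2}\ge(D-2+\lambda)F_{D+2}$. Hence
\[
(1-\eta_D)^2\le(1-\eta_D)(1-\eta_{D-2})=\frac{F_{D+2}}{F_{D-2}}\le\frac{R^2}{D-2+\lambda}.
\]
Now use $\sqrt t\le(1+t)/2$.

(b) Let $X$ have parameters $D$ and $\lambda$, so that $\E X=D+\lambda$. Let $A=\{X\le R^2\}$. By \eqref{eq:trunc}, $\E[X\mid A]\le(1-\eta_D)(D+\lambda)$. For $t>0$,
\[
\log\E e^{t(\E X-X)}=\frac D2\bigl(2t-\log(1+2t)\bigr)+\frac{2t^2\lambda}{1+2t}\le2t^2(D+\lambda).
\]
Jensen's inequality, conditionally on $A$, gives $t\eta_D(D+\lambda)\le\log(1/F_D)+2t^2(D+\lambda)$. Take $t=\eta_D/4$ to get the first claim. For the second, apply Jensen's inequality twice under $\nu_D$, and note that $\E_{\nu_D}[1/F_D]=1/\Upsilon$.

(c) If $\gamma>\frac14$, then $\eta_D<1<7\gamma$. So assume $\gamma\le\frac14$, and put $\rho^2=1-2\gamma$. Since $\operatorname{Var}X\le4(D+\lambda)$, Chebyshev's inequality gives $X\le(1+\gamma)(D+\lambda)$ with probability at least $\frac12$. On this event $\rho^2X\le R^2$.

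Let $\|v\|^2=\lambda$, $P=\mathcal N(v,I)$ and $Q=\mathcal N(\rho v,\rho^2I)$. Then $Q(B(0,R))\ge\frac12$, while $P(B(0,R))=F_D$. Also
\[
\mathrm{KL}(Q\|P)=\frac D2(\rho^2-1-\log\rho^2)+\frac{(1-\rho)^2\lambda}2\le2\gamma^2(D+\lambda).
\]
The data processing inequality gives $\frac12\log(1/F_D)\le\mathrm{KL}(Q\|P)+\log2$. Since $\gamma^2D\ge9$, we obtain $\log(1/F_D)\le5\gamma^2(D+\lambda)$. By (b), $\eta_D\le\sqrt{40}\,\gamma$.
\end{proof}

\section{Controlling the Signal Average}\label{app:signal}

In this section $q\in\R^D$ and $\lambda(y)=\|y-q\|^2$. Let $f$ be a positive $C^1$ function on $[\min_\M\lambda,\infty)$ with $-2f'/f\ge\beta>0$. Let $\nu$ be the probability measure proportional to $f(\lambda(y))\,d\mu(y)$.

\begin{lemma}[Spread of Grouped Points]\label{lem:local}
There are absolute constants $c,C$ with the following property. If $\omega^2\le c\beta\tau^2$, and \eqref{eq:growth} holds for some $p\in\M$ and $b\ge0$, then
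\[
\E_\nu\|y-p\|^2\le C(b+d/\beta).
\]
\end{lemma}

\begin{proof}
Put $r^2=d/\beta$. Since $d\le2\omega^2$, we have $r\le\tau/4$. Let $\lambda_1=\lambda(p)+2r^2+b$. Because $f$ is decreasing,
\[
\int f(\lambda(y))\,d\mu\ge f(\lambda_1)\,\mu(B(p,r)).
\]
Let $u_0^2=A(b+r^2)$ for a large absolute constant $A\ge8$, and let $u\ge u_0$. If $\|y-p\|\ge u$, then $\lambda(y)-\lambda_1\ge u^2/2-2b-2r^2\ge u^2/4$. Hence $f(\lambda(y))\le f(\lambda_1)e^{-\beta u^2/8}$. By Lemma~\ref{lem:volume},
\[
\nu\bigl(u\le\|y-p\|\le2u\bigr)\le e^{-\beta u^2/8}\,(8u/r)^d\,e^{C\omega^2u^2/\tau^2}.
\]
For $A$ large, $(8u/r)^d\le e^{du^2/(32r^2)}=e^{\beta u^2/32}$. For $c$ small, the last factor is also at most $e^{\beta u^2/32}$. Summing over $u=2^ju_0$ and using $\beta u_0^2\ge A$, we get
\[
\E_\nu\|y-p\|^2\le u_0^2+\sum_{j\ge0}4^{j+1}u_0^2\,e^{-4^jA/16}\le Cu_0^2.\qedhere
\]
\end{proof}

\begin{lemma}[Tangential Cancellation]\label{lem:cancel}
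We have $\bigl\|\E_\nu[P_y(y-q)]\bigr\|\le d/(\beta\tau)$.
\end{lemma}

\begin{proof}
Let $W(y)=\int_{\lambda(y)}^\infty f(t)\,dt$. Then
\[
0\le W(y)\le\frac2\beta f(\lambda(y)),\qquad\nabla_\M W(y)=-2f(\lambda(y))\,P_y(y-q).
\]
Let $H=\Delta_\M y$, which is the trace of the second fundamental form. By (G2), $\|H\|\le d/\tau$. Green's identity, applied to $W$ and each coordinate function, gives $\int\nabla_\M W\,d\mu=-\int WH\,d\mu$. Therefore
\[
2\Bigl\|\int f(\lambda(y))P_y(y-q)\,d\mu\Bigr\|\le\frac{2d}{\beta\tau}\int f(\lambda(y))\,d\mu.\qedhere
\]
\end{proof}

\section{Lower Bounding the Landmark Error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{(a) The manifold.} If $m=0$, let $V=\{0\}$. Otherwise let $V$ be a maximal subset of $\{\pm2\tau/\sqrt m\}^m$ with pairwise Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. So $|V|\ge e^{m/8}$. Distinct points of $V$ are at least $2\tau$ apart. Put $j=m+d$ and
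\[
\M=V\times\tau S^d\subset\mathcal S:=\R^m\times\R^{d+1}\subset\R^D.
\]
This manifold has reach $\tau$, and all its points have the same norm $\varrho\le\sqrt5\,\tau$. We have $d/2\le\omega^2\le\dim\mathcal S=j+1$. Sudakov's inequality, applied to $V$, gives $c\tau\sqrt m\le4\tau\omega$. So $\omega^2\ge cj$.

Put $\eps=7\sqrt{L/D}$ and $c_0=1/800$. By hypothesis, $\eps$ is smaller than any absolute constant that we need. We distinguish two cases, which are those of the theorem with $C=5600$:
\[
\text{Case I: }\ \eps\tau^2\ge c_0j,\quad\Delta=\frac d{\eps\tau};\qquad\qquad
\text{Case II: }\ \eps\tau^2<c_0j,\quad\Delta=\tau.
\]
We must show that $d(q^k,\M)\ge c\Delta$. Put $J=d$ in Case I and $J=j/16$ in Case II. In both cases $c_0\eps\Delta^2\le J\le L$. Since $L=\eps^2D/49$ and $\eps\le c_0$, this gives $\Delta^2\le D/4$. We may assume $N\le n$, since otherwise only $q^0$ is computed and step (b) suffices.

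\smallskip\noindent\emph{(b) Typical events.} Let $\Pi$ be the projection onto $\mathcal S$. By Markov's inequality and the chi-square tail bound, with probability at least $0.95$,
\begin{equation}\label{eq:lowinit}
\|\Pi z_1\|\le8\sqrt j,\qquad\|\Pi^\perp z_1\|\ge\sqrt D/2.
\end{equation}
Assume this. Then $d(q^0,\M)\ge\sqrt D/2\ge\Delta$, and $\|\Pi q^0\|\le\Lambda:=3\tau+8\sqrt j$.

Each later sample is compared with a center that was determined before the sample was read. It falls in the ball of probability $e^{-3L}$ around that center with probability $e^{-3L}$. So, except with probability $ne^{-3L}\le1/n$, every round completed within the first $n$ samples has $\Upsilon\ge e^{-3L}$. For a nearest-neighbor round, the radius is understood to be the distance to the $(N+1)$st nearest sample.

Consider one round with center $q$ and output $q^+$. Condition on the earlier rounds and on its radius, and suppose that $\Upsilon\ge e^{-3L}$. The minibatch consists of independent points $Y_i+Z_i$ with $Y_i\sim\nu_D$. Given the $Y_i$, the vector $(Z_1,\dots,Z_N)$ is a standard Gaussian conditioned on a product of balls, which is a convex set. Write $\lambda(y)=\|y-q\|^2$. Since
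\[
\nu_D\bigl(F_D(\lambda(y))<e^{-6L}\bigr)\le e^{-6L}/\Upsilon\le e^{-3L},
\]
we have, except with probability $e^{-2L}$,
\begin{equation}\label{eq:typical}
F_D(\lambda(Y_i))\ge e^{-6L}\qquad(1\le i\le N).
\end{equation}
By Lemma~\ref{lem:kernel}(b), $\eta_D\le\eps$ wherever $F_D\ge e^{-6L}$.

\smallskip\noindent\emph{(c) Small minibatches.} Suppose that $N<D/\Delta^2$. Let $\Pi'$ be the projection onto $(\mathcal S+\R q)^\perp$, which has dimension at least $0.9D$. Fix $Y_1,\dots,Y_N$ satisfying \eqref{eq:typical}. The vectors $\Pi'Z_i$ are independent, and they have mean zero by Lemma~\ref{lem:mean}. The chi-square tail bound gives
\[
\PP\bigl(\|\Pi'Z_i\|^2\le D/2\bigr)\le e^{6L}e^{-D/25}\le\tfrac12.
\]
So $T=N^{-1/2}\|\sum_i\Pi'Z_i\|$ satisfies $\E T^2\ge D/4$. It is a $1$-Lipschitz function of $(Z_1,\dots,Z_N)$. By \eqref{eq:conc}, except with probability $e^{-2L}$,
\[
T\ge\sqrt{D/4-1}-2\sqrt L\ge\sqrt D/4.
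\]
Then $d(q^+,\M)\ge\|\Pi'q^+\|=T/\sqrt N\ge\Delta/4$. In the remaining steps we assume $N\ge D/\Delta^2\ge4$.

\smallskip\noindent\emph{(d) Accepted points cannot concentrate.} We claim that, if $\|\Pi q\|\le\Lambda$, then
\begin{equation}\label{eq:smallball}
\nu_D\bigl(B(y',c_1\sqrt{\tau\Delta})\bigr)\le\tfrac14e^{-J}\qquad\text{for all }y'\in\M.
\end{equation}
Let $y_*$ minimize $\lambda$ on $\M$, and put $F_*=F_D(\lambda(y_*))\ge\Upsilon\ge e^{-3L}$. Then $\nu_D\le(F_*/\Upsilon)\mu$. Since $-(\log F_D)'\le\eps/2$ as long as $F_D\ge e^{-6L}$,
\begin{equation}\label{eq:slow}
F_D(\lambda(y))\ge e^{-t}F_*\qquad\text{whenever}\quad\tfrac\eps2\bigl(\lambda(y)-\lambda(y_*)\bigr)\le t\le3L.
\end{equation}

In Case I we have $\tau^2\ge j$, so $\Lambda\le11\tau$. Let $q''$ be the component of $q$ in the factor $\R^{d+1}$. On the sphere that contains $y_*$,
\[
\lambda(y)-\lambda(y_*)=\frac{\|q''\|}\tau\|y-y_*\|^2\le11\|y-y_*\|^2.
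\]
Let $r^2=c_0\tau\Delta/16=c_0d/(16\eps)\le\tau^2/16$. By \eqref{eq:slow} with $t=d$, we have $\Upsilon\ge e^{-d}F_*\mu(B(y_*,r))$. By (G5), $\nu_D(B(y',ur))\le(4eu)^d$ for $u\le1$. A small constant $u$ gives \eqref{eq:smallball}.

In Case II we have $\eps\tau\Lambda\le11c_0j$. For all $y\in\M$,
\[
\lambda(y)-\lambda(y_*)=2\langle\Pi q,y_*-y\rangle\le4\varrho\Lambda\le9\tau\Lambda.
\]
By \eqref{eq:slow} with $t=j/16$, we have $\Upsilon\ge e^{-j/16}F_*$. The ball $B(y',\tau/4)$ meets only one sphere, so its $\mu$-measure is at most $e^{-m/8}$. By (G5), $\nu_D(B(y',u\tau))\le e^{j/16}(16u)^de^{-m/8}$ for $u\le\frac14$. Again a small constant $u$ gives \eqref{eq:smallball}.

Now split the $Y_i$ into $N'=\lfloor N/2\rfloor\ge N/3$ disjoint pairs. Call a pair close if its distance is at most $c_1\sqrt{\tau\Delta}$. By \eqref{eq:smallball}, the probability that at least half the pairs are close is at most
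\[
2^{N'}\bigl(\tfrac14e^{-J}\bigr)^{N'/2}\le e^{-JN/6}\le e^{-c_0\eps D/6}\le e^{-2L}.
\]
Otherwise the mean $\bar Y$ of the $Y_i$ satisfies
\[
\varrho^2-\|\bar Y\|^2=\frac1N\sum_i\|Y_i-\bar Y\|^2\ge\frac{c_1^2\tau\Delta}{12}.
\]
It follows that $\|\bar Y\|\le\varrho-4c_2\Delta$, with $c_2=c_1^2/216$.

\smallskip\noindent\emph{(e) Later rounds cannot undo the bias.} Let $\theta=\Pi^\perp z_1/\|\Pi^\perp z_1\|$, and define
\[
\psi(q)=\varrho-\|\Pi q\|+\langle q,\theta\rangle.
\]
This function is $\sqrt2$-Lipschitz and vanishes on $\M$. By \eqref{eq:lowinit}, $\psi(q^0)\ge\sqrt D/2-8\sqrt j\ge0$. Assume inductively that $\|\Pi q\|\le\Lambda$ and $\psi(q)\ge0$.

Fix $Y_1,\dots,Y_N$ satisfying \eqref{eq:typical} and the conclusion of (d). Put $t_i=\eta_D(\lambda(Y_i))\le\frac12$, and let $\bar t$ be their mean. By Lemma~\ref{lem:mean},
\[
q^+=\frac1N\sum_i(1-t_i)Y_i+\bar t\,q+\zeta,\qquad\zeta=\frac1N\sum_i\bigl(Z_i-\E[Z_i\mid Y_i]\bigr).
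\]
Writing $1-t_i=\frac12+(\frac12-t_i)$ shows that the first sum has norm at most $(1-\bar t)\varrho-2c_2\Delta$. By \eqref{eq:conc}, $\zeta$ has variance at most $1/N$ in each direction. So its projection onto $\mathcal S+\R\theta$ has expected norm at most $\sqrt{(j+2)/N}\le\sqrt{L/N}$. By \eqref{eq:conc} again, except with probability $e^{-2L}$, this projection has norm at most
\[
3\sqrt{L/N}\le3\Delta\sqrt{L/D}\le c_2\Delta/2.
\]
Consequently
\[
\|\Pi q^+\|\le(1-\bar t)\varrho+\bar t\,\|\Pi q\|-\tfrac32c_2\Delta,\qquad
\langle q^+,\theta\rangle\ge\bar t\,\langle q,\theta\rangle-\tfrac12c_2\Delta.
\]
Thus $\|\Pi q^+\|\le\Lambda$ and $\psi(q^+)\ge\bar t\,\psi(q)+c_2\Delta\ge c_2\Delta$. The induction continues, and $d(q^+,\M)\ge c_2\Delta/\sqrt2$.

At most $n$ rounds are completed within $n$ samples, and each fails with conditional probability at most $3e^{-2L}$. The total failure probability is at most $0.05+4/n<0.1$.
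\end{proof}

\section{Supporting Lemmas}\label{app:support}

\subsection{Gaussian Inequalities}

Let $Z$ be a standard Gaussian vector, possibly conditioned on a convex set of positive measure. For every $1$-Lipschitz function $T$ and every $t>0$,
\begin{equation}\label{eq:conc}
\operatorname{Var}T(Z)\le1,\qquad\PP\bigl(T(Z)\ge\E T(Z)+t\bigr)\le e^{-t^2/2}.
\end{equation}
Without conditioning, these are the Gaussian Poincar\'e and concentration inequalities. The conditioned vector is a $1$-Lipschitz image of a standard Gaussian, by Caffarelli's contraction theorem \cite{Caf}.

We also use the following standard results \cite{Ver,LM}.
\begin{itemize}
\item \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(X_a-X_b)^2\le\E(X'_a-X'_b)^2$ for all $a,b$, then $\E\sup X\le\E\sup X'$.
\item \emph{Sudakov.} If the points of a finite set $A$ are at least $r$ apart, then $\E\max_{a\in A}\langle g,a\rangle\ge cr\sqrt{\log|A|}$.
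\item \emph{Chi-square tails.} Each of the events $\chi_m^2\ge m+2\sqrt{mt}+2t$ and $\chi_m^2\le m-2\sqrt{mt}$ has probability at most $e^{-t}$.
\end{itemize}

\subsection{Reach and Volumes}

Let $p,y\in\M$.
\begin{itemize}
\item[(G1)] $\|P_p^\perp(y-p)\|\le\|y-p\|^2/(2\tau)$ \cite[Theorem 4.18]{Fed}.
\item[(G2)] The second fundamental form has norm at most $1/\tau$ \cite[Proposition 6.1]{NSW}. Integrating along a geodesic gives $\|\exp_pv-p-v\|\le\|v\|^2/(2\tau)$ for $v\in T_p\M$.
\item[(G3)] The largest principal angle $\varphi$ between $T_p\M$ and $T_y\M$ satisfies $\sin(\varphi/2)\le\|y-p\|/(2\tau)$ \cite{BLW}. Hence $\|P_y-P_p\|=\sin\varphi\le\|y-p\|/\tau$.
\item[(G4)] If $y,y'\in\M\cap B(p,\tau/4)$, then $\|y-y'\|\le2\|P_p(y-y')\|$. Indeed, (G1) at $y$ and (G3) give $\|P_p^\perp(y-y')\|\le(\frac14+\frac14)\|y-y'\|$.
\item[(G5)] For $r\le\tau/4$, we have $2^{-d}v_dr^d\le\vol(\M\cap B(p,r))\le2^dv_dr^d$. The upper bound follows from (G4). The lower bound follows from \cite[Lemma 5.3]{NSW}, which gives the factor $(1-r^2/(4\tau^2))^{d/2}$ in place of $2^{-d}$.
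\end{itemize}

\begin{lemma}[Volume Growth from the Secant Width]\label{lem:volume}
For $p\in\M$, $0<r\le\tau/4$ and $u\ge r$,
\[
\mu(B(p,u))\le(4u/r)^d\,e^{C\omega^2u^2/\tau^2}\mu(B(p,r)).
\]
\end{lemma}

\begin{proof}
For $u\le\tau/4$ this follows from (G5). Otherwise let $A$ be a maximal $\tau/4$-separated subset of $\M\cap B(p,u)$. Each nonzero vector $a-p$ with $a\in A$ is a secant of length at most $u$. By Sudakov's inequality,
\[
c\tau\sqrt{\log|A|}\le\E\max_{a\in A}\langle g,a-p\rangle\le u\omega.
\]
The balls $B(a,\tau/4)$ cover $\M\cap B(p,u)$. By (G5), each has measure at most $(\tau/r)^d\mu(B(p,r))$. Since $\tau\le4u$, the claim follows.
\end{proof}

\subsection{Projections of the Initial Noise}

\begin{lemma}\label{lem:init}
There are absolute constants $c,C_0$ with the following property. Fix $y_1\in\M$, and suppose that $\omega\le c\tau$ and $d\le s\le D$. With probability at least $1-e^{-s}$, a vector $g\sim\mathcal N(0,I_D)$ satisfies $\bigl|\|g\|^2-D\bigr|\le C_0\sqrt{sD}$ and, for all $y\in\M$,
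\begin{align}
|\langle g,y-y_1\rangle|&\le C_0s+\tfrac1{32}\|y-y_1\|^2,\label{eq:init2}\\
\|P_yg\|&\le C_0\sqrt s+\|y-y_1\|^2/\tau.\label{eq:init3}
\end{align}
\end{lemma}

\begin{proof}
By the chi-square tail bound, the estimate of $\|g\|^2$ fails with probability at most $e^{-s}/4$.

Write $P=P_{y_1}$, and let $Z(u)=\sup\{|\langle g,y-y_1\rangle|:y\in\M\cap B(y_1,u)\}$. For $u\le\tau/4$, (G4) allows a Sudakov--Fernique comparison with the process $2\langle g,P(y-y_1)\rangle$. It gives $\E Z(u)\le4u\sqrt d$. For $u>\tau/4$, we have $\E Z(u)\le u\omega\le4u^2\omega/\tau$.

Put $u_i=2^{i+11}\sqrt s$ for $i\ge0$. If $c\le2^{-10}$, then $\E Z(u_i)\le u_i^2/256$ in either case. Since $Z(u)$ is $u$-Lipschitz in $g$,
\[
\sum_{i\ge0}\PP\bigl(Z(u_i)>u_i^2/128\bigr)\le\sum_{i\ge0}e^{-32\cdot4^is}\le e^{-s}/4.
\]
Outside these events, \eqref{eq:init2} follows by choosing the smallest $i$ with $\|y-y_1\|\le u_i$.

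For \eqref{eq:init3}, let $U=\M\cap B(y_1,\tau/4)$. If $y\in U$, then $\|P_y-P\|\le\frac14$ by (G3). So each unit vector of $T_y\M$ equals $P_yv$ for some $v\in T_{y_1}\M$ with $\|v\|\le2$. For such $v,v'$ and for $y,y'\in U$, (G3) and (G4) give
\[
\|P_yv-P_{y'}v'\|\le\|v-v'\|+4\|P(y-y')\|/\tau.
\]
Compare the process $\langle g,P_yv\rangle$ with $\sqrt2\bigl(\langle g',v\rangle+4\langle g'',P(y-y_1)\rangle/\tau\bigr)$, where $g',g''$ are independent standard Gaussians. This yields $\E\sup_{y\in U}\|P_yg\|\le5\sqrt d$. Also $\E\sup_{y\in\M}\|P_yg\|\le\omega$, because unit tangent vectors are limits of unit secants.

Both suprema are $1$-Lipschitz in $g$. Each exceeds its mean by more than $3\sqrt s$ with probability at most $e^{-s}/4$. Finally, for $y\notin U$ we have $\omega\le\tau/16\le\|y-y_1\|^2/\tau$. This proves \eqref{eq:init3}.
\end{proof}

\end{document}
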